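# Optimal Feedback for PAC Battling Bandits in the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the battling bandit problem, a learner repeatedly shows up to $k$ out of $n$ items to users who rank them according to a Plackett-Luce (PL) model. It must find an $\epsilon$-optimal item with confidence $1-\delta$. Existing results fix what a user reveals: the winner, or the ranking of the top $m$ items. We allow the learner to ask *any* question about the ranking. If answers are limited to $b$ bits, we show that the minimax number of rounds is, up to absolute constants,
$$\frac1{\epsilon^2}\left(\frac{n\ln(1/\delta)}{\min\{k,\ b^2,\ b\ln(2+k/b),\ b/\epsilon\}}+\ln n\right).$$
The value of an answer can therefore grow quadratically with its length. The rate is attained essentially by asking for *least* preferred items, and winner feedback can be slower by a factor of order $\ln^2k$ at the same answer length. We then define the capacity $\mathsf C$ of an arbitrary feedback model. For $b$-bit feedback, and for every format that sorts items into tiers when duels are also allowed, the sample complexity is $(1+o(1))\,n\ln(1/\delta)/\mathsf C$. For all other feedback models that allow duels, this formula holds within a factor $1+O(k\epsilon^2\ln^4k)$, which is tight up to the logarithms.

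## 1 Introduction

Saha and Gopalan (2019) introduced PAC battling bandits to understand how the speed of preference learning depends on two design choices: how many items are shown at once, and what the user reports about them. They treated two kinds of report. The winner of a $k$-subset is no more useful than a duel, and requires order $n\epsilon^{-2}\ln(1/\delta)$ rounds. A ranking of the top $m$ items is $m$ times faster, up to logarithmic factors. They explained both findings heuristically, by counting the bits in an answer.

A designer has many other options. She can ask for the worst item, for the best and the worst, for an unordered shortlist, or for any other function of the user's ranking. This raises two problems. Among all questions whose answers have a given length, which one finds a good item fastest? And how much is a given question worth? Our contributions are as follows.

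1. We determine the sample complexity of $b$-bit feedback up to absolute constants, jointly in $n,k,b,\epsilon$ and $\delta$ (Theorems 5 and 7). The speedup in the leading term over dueling is
$$G(k,b,\epsilon)=\min\{k,\ b^2,\ b\ln(2+k/b),\ b/\epsilon\}.$$
The lower bound covers all adaptively chosen and randomized questions. It holds even if answers may depend on the user's cardinal utilities.

2. We find the exact leading constant for $b$-bit feedback and for all tiered formats, at every fixed $\epsilon$ (Theorem 12). The key structural fact is that a most informative $b$-bit question is automatically monotone in an item's rank. The $b$-bit result extends to all random utility models with log-concave noise (Theorem 14).

3. We show that the same formula governs *every* feedback model that allows duels, up to a factor $1+O(k\epsilon^2\ln^4k)$ (Theorem 13). A factor of order $k\epsilon^2$ can really be lost (Theorem 8).

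4. Our algorithms do not estimate the model during their main stage. They place surviving items in random slots, which makes the distribution of the answer the same on every instance. The total evidence against the items then grows at a known rate.

**Related Work:** Work on active learning from subsets includes top-set selection from winner feedback (Chen et al., 2018; Ren et al., 2018), instance-dependent bounds (Saha and Gopalan, 2020a), other random utility models (Saha and Gopalan, 2020b; Alovisetti et al., 2026), and optimal pairwise procedures (Goldberger and Rudi, 2026). To our knowledge, none of it optimizes over arbitrary questions.

In passive estimation, Hajek et al. (2014) bound the information in PL rankings. Vojnović and Yun (2017) show that the information in a winner depends on the noise law. The loser of a PL ranking is the winner under reflected noise, so its large Fisher information is an instance of their phenomenon. Garg et al. (2019) compare approval and top-ranking ballots through large-deviation rates. Mandal et al. (2019) optimize over all $b$-bit ballots for a different objective, distortion. Marley and Louviere (2005) model best–worst choices.

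The closest lower bounds come from communication-constrained statistics. Shamir (2014) hides one biased coordinate among many, and limits the speedup to order $b$. Barnes et al. (2020) show that the trace of the Fisher information of a $b$-bit message is $O(b^2)$ when scores are sub-exponential. The $b^2$ term in our Lemma 4 is a finite-$\epsilon$ counterpart of their bound. Two further terms are needed to make it tight here. For ordinary bandits, Hassidim et al. (2020) study sharp PAC constants, and we borrow their device of adding a random sample to the finalists. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{j\le k}1/j$. Relative entropy is $KL$, and its binary version is $kl$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants unless stated otherwise.

### 2.1 The Plackett-Luce model

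Item $i\in[n]$ has an unknown weight $\theta_i>0$ and utility $u_i=\ln\theta_i$. A *slate* of size $\kappa$ places distinct items $S(1),\dots,S(\kappa)$ in $\kappa$ *slots*. Slot $s$ draws an independent exponential clock $T_s$ of rate $\theta_{S(s)}$. The user ranks the slots by increasing clock value, which yields the PL distribution.

We write $\sigma(r)$ for the slot in rank $r$, and $R_s$ for the rank of slot $s$. Rank 1 is the most preferred. Item $i$ precedes item $j$ with probability $p_{ij}=\theta_i/(\theta_i+\theta_j)$.

### 2.2 Three properties of rankings

**Lemma 1.** *Consider a slate of size $\kappa$.*

*(a) If its items are assigned to slots uniformly at random, then $\sigma$ is uniform and independent of the ranking of the items, whatever their weights.*

*(b) If slot $s$ has weight $1+\beta$ and the others have weight $1$, then $Pr(\sigma)=L_\beta(R_s)/\kappa!$, where*
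$$L_\beta(r)=(1+\beta)\prod_{j=\kappa-r+1}^{\kappa}\frac{j}{j+\beta}.$$
*For $\beta>0$, the function $L_\beta$ is strictly decreasing and takes values in $[\kappa^{-\beta},1+\beta]$.*

*(c) Lowering the weights of an item's opponents makes its rank stochastically smaller.*

*Proof.* For (a), attach the clocks to the items. Given the ranking of the items, $\sigma$ is that ranking composed with an independent uniform bijection. For (b), multiply the successive choice probabilities, and use $1/L_\beta(\kappa)=\prod_{j=2}^\kappa(1+\beta/j)\le\kappa^\beta$. For (c), rescale the opponents' clocks. ∎

## 3 Problem Setup

### 3.1 Feedback models

A *question* of size $\kappa$ is a Markov kernel $W(y\mid\sigma)$ from rankings of $\kappa$ slots to a finite set of answers. A *feedback model* $\mathcal W$ is a set of questions with sizes between $2$ and $k$, where $k\le n$. In each round the learner chooses $W\in\mathcal W$ and a slate of the matching size. A fresh ranking $\sigma$ is drawn, and the learner sees $Y\sim W(\cdot\mid\sigma)$. Slate sizes may vary, as in the BB-PL2 setting of Saha and Gopalan (2019). Three examples will recur.

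- **Duel:** the question of size 2 that reveals the ranking.
- **Tier questions:** the ranks are cut into consecutive intervals, and the user reveals the interval of each slot. Winner, top-$m$ ranking, full ranking, loser, best–worst and unordered shortlist questions are all of this kind.
- **$b$-bit feedback $\mathcal B(k,b)$:** all questions of size at most $k$ with at most $2^b$ answers, for real $b\ge1$. This includes any adaptive sequence of at most $b$ yes/no queries to one user about the slate.

### 3.2 Performance Objective: Correctness and Sample Complexity

For the analysis, let item 1 have the largest weight. For $\epsilon\in(0,\frac12)$, item $i$ is *$\epsilon$-optimal* if $p_{i1}>\frac12-\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if on every instance it stops almost surely and returns such an item with probability at least $1-\delta$. Let $N_{\mathcal W}=N_{\mathcal W}(n,\epsilon,\delta)$ be the infimum, over these algorithms, of the worst-case expected number of rounds.

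Throughout, we put
$$\beta=\frac{4\epsilon}{1-2\epsilon},\qquad \Delta=\ln(1+\beta)>4\epsilon,\qquad L=L_\beta .$$
Item $i$ is $\epsilon$-optimal exactly when $u_1-u_i<\Delta$. For $\epsilon\le\frac16$ we have $\Delta\le\beta\le6\epsilon$. The same calculation shows that, for $0\le x\le\frac16$,
$$p_{ij}\le\tfrac12+x\quad\Longrightarrow\quad u_i-u_j\le6x.\tag{1}$$

**Definition 2 (Capacity).** For a question $W$ of size $\kappa$, let $P_0$ be the law of the answer when all slots have weight 1. Let $P_s$ be its law when the weight of slot $s$ is raised to $1+\beta$. Define
$$D(W)=\sum_{s=1}^\kappa KL(P_0,P_s),\qquad \mathsf C=\mathsf C_\epsilon(\mathcal W)=\sup_{W\in\mathcal W}D(W).$$

Answers with $P_0(y)=0$ never occur and are ignored. Data processing from the clocks gives
$$D(W)\le\kappa\big(\beta-\ln(1+\beta)\big)\le k\beta^2/2.\tag{2}$$

## 4 Analysis with $b$-bit feedback

We first prove a lower bound that is valid for every feedback model, and evaluate it for $\mathcal B(k,b)$. We then give a matching algorithm.

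### 4.1 Lower Bound for $b$-bit feedback

**Theorem 3 (Lower bound for any feedback model).** *For every $\mathcal W$, $\epsilon\in(0,\frac12)$ and $\delta\le\frac18$,*
$$N_{\mathcal W}\ge\frac1{\mathsf C}\max\Big\{\frac n6\ln\frac1\delta,\ (n-1)\ln\frac1\delta-\ln(en)\Big\}\qquad\text{and}\qquad N_{\mathcal W}\ge\frac{\ln n}{2\beta^2}.$$

This is a standard change of measure, between the instance with equal weights and the $n$ instances with one raised weight (Appendix A.1). The substance lies in bounding the capacity.

**Lemma 4 (Capacity of $b$ bits).** *For $\epsilon\le\frac16$, we have $\mathsf C_\epsilon(\mathcal B(k,b))\le C\epsilon^2G(k,b,\epsilon)$.*

*Proof (sketch).* An answer of probability $e^{-t}$ moves the posterior of the clocks by at most $t$ in relative entropy, and the slots share this budget. A moderate shift of one clock yields information proportional to its cost. Raising a clock's posterior mean to a large value $\mu$ costs order $\mu$, and yields at most $\min\{\beta^2\mu^2,\beta\mu\}$. Finally, $\mu$ is limited both by $t$ and by the rarity of large clocks. The full proof is in Appendix A.2. ∎

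Theorem 3 and Lemma 4 give the following bound.

**Theorem 5 (Lower bound with $b$-bit feedback).** *For all $2\le k\le n$, $b\ge1$, $\epsilon\le\frac16$ and $\delta\le\frac18$,*
$$N_{\mathcal B(k,b)}=\Omega\left(\frac{n\ln(1/\delta)}{\epsilon^2\,G(k,b,\epsilon)}+\frac{\ln n}{\epsilon^2}\right).$$

**Remark 1.** The proof uses only that an answer is a randomized function of the clocks. Theorem 5 therefore also covers $b$-bit cardinal ratings.

### 4.2 Algorithms for $b$-bit feedback

**Principles of algorithm design.** Among $\kappa$ equal items, raising one weight by the factor $1+\beta$ multiplies that item's chance of coming first by about $1+\beta$. It multiplies its chance of coming *last* by about $\kappa^{-\beta}$. Last place is thus more sensitive by a factor of about $\ln\kappa$.

We exploit this with the question $\mathrm{Worst}(m,j)$. It cuts the slate into $m$ blocks of $2^j$ slots and asks for the least preferred item of each block, which takes $mj$ bits. Named items are penalized, and all shown items receive a small refund. The refund protects the best item, yet the total penalty rises in every round. The bookkeeping recalls the win-minus-loss scores of Chen and Frazier (2017).

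> **Algorithm 1: *Cull*$(A,\xi,\delta')$**
>
> 1. Set $n'=|A|$, $k'=\min\{k,\lceil3n'/4\rceil\}$, and
> $$j=\max\big\{1,\lfloor\min\{b,\log_2(k'/b),1/\epsilon\}\rfloor\big\},\qquad m=\lfloor\min\{b/j,\,k'/2^j\}\rfloor,\qquad\gamma=\xi j/8.$$
> 2. Set $z_i=0$ for all $i\in A$, and repeat steps 3–5.
> 3. Ask $\mathrm{Worst}(m,j)$ on a uniformly random slate from $A$.
> 4. Subtract $\gamma2^{-j}$ from $z_i$ for each item shown. Add $\ln\frac1{1-\gamma}$ for each item named.
> 5. Remove from $A$, one at a time, the items with $z_i\ge\ln(1/\delta')$. Return $A$ as soon as $\lceil n'/4\rceil$ items have been removed in total.

**Lemma 6.** *Let $n'\ge2$, $\xi\le\epsilon\le\frac16$ and $\delta'\le\frac18$. Cull asks only questions in $\mathcal B(k,b)$, and always stops within*
$$\frac{Cn'\ln(1/\delta')}{\xi^2\,G(k',b,\epsilon)}$$
*rounds. With probability at least $1-\delta'$, the largest utility in $A$ drops by at most $\xi$.*

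The full algorithm calls *Cull* on a schedule in the style of median elimination (Even-Dar et al., 2006). It finishes with a sample-and-filter step in the spirit of Reischuk (1985) and Falahatgar et al. (2017).

In that step $|A|\le\min\{k,b\}$, so a single question can reveal any $|A|$ pairwise comparisons within $A$. Put $\alpha=\epsilon/18$ and $t=\lceil\ln(8|A|^4/\delta)/(2\alpha^2)\rceil$. To *estimate* $p_{ij}$ means to observe that comparison in $t$ fresh rounds and take the empirical frequency $\hat p_{ij}$. The routine *Tournament*$(B)$ estimates all pairs in $B$ and returns a maximizer of $\min_{j\in B}\hat p_{ij}$, with $\hat p_{ii}=\frac12$.

> **Algorithm 2: *Worst-Out***
>
> 1. Set $A=[n]$. For $\ell=1,2,\dots$, while $|A|>\min\{k,b\}$, set $A\leftarrow$ *Cull*$(A,\epsilon/\ell^2,\delta/2^{\ell+1})$.
> 2. If $|A|=1$, return its element.
> 3. Let $B_1$ consist of $\lceil\sqrt{|A|}\rceil$ independent uniform draws from $A$. Set $r=$ *Tournament*$(B_1)$.
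> 4. Estimate $p_{ir}$ for all $i\in A\setminus\{r\}$. Set $B_2=\{r\}\cup\{i:\hat p_{ir}>\frac12+3\alpha\}$.
> 5. Return *Tournament*$(B_2)$.

**Theorem 7 (*Worst-Out*: Correctness and Sample Complexity).** *For all $2\le k\le n$, $b\ge1$, $\epsilon\le\frac16$ and $\delta\le\frac18$, Worst-Out is $(\epsilon,\delta)$-PAC with $b$-bit feedback. Its expected number of rounds is*
$$O\left(\frac{n\ln(1/\delta)}{\epsilon^2\,G(k,b,\epsilon)}+\frac{\ln n}{\epsilon^2}\right).$$

The proofs of Lemma 6 and Theorem 7 are in Appendices A.3 and A.4.

**Remark 2.** Suppose that $\epsilon\le1/\ln k$. A winner takes $\log_2k$ bits and gives speedup $\Theta(1)$, whereas optimal use of these bits gives $\Theta(\ln^2k)$. Top-$m$ rankings with $m\le\sqrt k$ miss the optimum for their length by the same factor.

**Remark 3.** Minimizing $b\,N_{\mathcal B(k,b)}$ over $b$ shows that the total number of bits needed is
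$$\Theta\left(\frac{n\ln(1/\delta)}{\epsilon^2\min\{\ln k,\,1/\epsilon\}}\right).$$
For very large slates, the usual $\epsilon^{-2}$ dependence drops to $\epsilon^{-1}$.

With $k=2$ and $b=1$, *Worst-Out* uses only duels and ends at step 2. We call this special case *Duel-Select*$(A,\xi,\delta')$ when it is run on $A$ with $\epsilon=\xi/2\le\frac16$ and confidence parameter $\delta'$. By Appendix A.4, it uses $O(|A|\xi^{-2}\ln(1/\delta'))$ duels, and with probability at least $1-\delta'$ it loses at most $\xi$ in utility.

## 5 Analysis with General feedback

We now turn to exact constants. In this section $k$, $\epsilon$ and $\mathcal W$ are fixed, and $o(1)$ refers to the limit
$$\delta\to0,\qquad n/\ln(1/\delta)\to\infty.\tag{3}$$
We assume that $\mathcal W$ contains the duel. Some such assumption is necessary. If the only question asks for the loser among exactly $k\ge3$ items, then two items far above all the others are almost never named, and $N_{\mathcal W}=\infty$.

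### 5.1 Lower Bounds for general feedback

Theorem 3 gives $N_{\mathcal W}\ge(1-o(1))\,n\ln(1/\delta)/\mathsf C$ for every model. This is not always attainable, because a question can detect a small advantage while being nearly blind to a larger one.

**Theorem 8 (A model that falls short of its capacity).** *There is $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $k\ge\epsilon^{-2}$, some model consisting of the duel and one question of size $k$ satisfies*
$$N_{\mathcal W}\ge c\,k\epsilon^2\cdot\frac{n\ln(1/\delta)}{\mathsf C}\qquad\text{for all }n\ge k\text{ and }\delta\le\tfrac18.$$

The question asks, roughly, for the unordered third quarter of the ranking (Appendix B.1).

### 5.2 Algorithm for general feedback

Fix a question $W$ of size $\kappa$. Define
$$\Lambda_{y,s}=\frac{P_0(y)}{P_s(y)}\le\bar\Lambda:=\frac1{L(\kappa)},\qquad h(r)=\mathbf E_0\big[\Lambda_{Y,\sigma(r)}\big],$$
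where $\mathbf E_0$ refers to a uniform $\sigma$. The ratio $\Lambda_{Y,s}$ measures the evidence against slot $s$ being the superior one.

Consider an item of weight 1 whose opponents have weights $v\in(0,1]^{\kappa-1}$. Let $R$ be its rank, and put $F(v)=\mathbf E[h(R)]$. By Lemma 1(a), $F(v)$ is the item's expected evidence factor on a randomly ordered slate. By Lemma 1(b),
$$F(e^{-\Delta}\mathbf 1)=\frac1\kappa\sum_rL(r)h(r)=\frac1\kappa\sum_s\sum_yP_s(y)\Lambda_{y,s}=1.\tag{4}$$

For $w\in[\Delta,\infty]$, call $W$ **$w$-safe** if $F(v)\le1$ whenever $e^{-w}\le v_j\le e^{-\Delta}$ for all $j$. The next algorithm runs a one-sided sequential likelihood-ratio test (Wald, 1945) on every item. Its small parameters $\eta,\xi,\zeta,\alpha$ are fixed in Appendix B.2, and $\delta'=\delta/5$.

> **Algorithm 3: *Test-and-Battle*$(W,w)$**
>
> 1. If $w=\infty$, set $A=[n]$. Otherwise set $r=$ *Duel-Select*$([n],w/4,\delta')$, and duel every other item against $r$ for $\lceil128w^{-2}\ln\frac1{\alpha\delta'}\rceil$ rounds. Let $A$ consist of $r$ and the items with win rate at least $\frac12-\frac w{16}$.
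> 2. Set $z_i=0$ for all $i\in A$. While $|A|>\zeta n$:
>    - ask $W$ on a uniformly random ordered slate $S$ from $A$;
>    - add $\ln\Lambda_{Y,s}-2\eta$ to $z_{S(s)}$ for each slot $s$;
>    - remove from $A$ all items with $z_i\ge\ln(1/\delta')$.
> 3. Add to $A$ a further $\lceil\alpha^{-1}\ln(1/\delta')\rceil$ independent uniform draws from $[n]$.
> 4. Return *Duel-Select*$(A,\xi,\delta')$.

**Theorem 9 (*Test-and-Battle*: Correctness and Sample Complexity).** *Let $W\in\mathcal W$ be $w$-safe, with $D(W)>0$ and either $w\le1$ or $w=\infty$. With suitable parameters, Test-and-Battle is $(\epsilon,\delta)$-PAC, and it shows that in the limit (3),*
$$\limsup\frac{N_{\mathcal W}}{n\ln(1/\delta)}\le\frac1{D(W)}+\frac C{w^2}.$$

*Proof (sketch).* In step 2 the answer has law $P_0$ on every instance, so $\sum_iz_i$ grows at a rate close to $D(W)$. If few items are nearly best, safety makes $e^{z_1}$ a supermartingale, and item 1 survives. If many are, step 3 picks one up. See Appendix B.2. ∎

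It remains to find safe questions. By (4) and Lemma 1(c), $W$ is $\infty$-safe whenever $h$ is nondecreasing.

**Lemma 10 (Optimal questions are monotone).** *The function $h$ is nondecreasing for every tier question. The supremum of $D$ over $\mathcal B(k,b)$ is attained, and $h$ is nondecreasing for every maximizer.*

**Lemma 11 (Every question is locally safe).** *There is an absolute constant $c_0\in(0,\frac14]$ with the following property. For a question $W$ of size at most $k$, put*
$$w=\frac{c_0\sqrt{D(W)/k}}{\beta\ln^2k}.$$
*If $w\ge\Delta$, then $W$ is $w$-safe.*

These lemmas are proved in Appendices B.3 and B.4.

**Theorem 12 (Exact sample complexity).** *Let $\mathcal W$ be $\mathcal B(k,b)$, or any set of tier questions that contains the duel. For every $\epsilon\in(0,\frac12)$,*
$$N_{\mathcal W}=(1+o(1))\,\frac{n\ln(1/\delta)}{\mathsf C_\epsilon(\mathcal W)}.$$

*Proof.* By Lemma 10, a maximizer of $D$ is $\infty$-safe. Apply Theorems 3 and 9. ∎

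**Theorem 13 (Arbitrary feedback).** *For every feedback model that contains the duel, and every $\epsilon\le\frac16$,*
$$1-o(1)\ \le\ \frac{N_{\mathcal W}\cdot\mathsf C_\epsilon(\mathcal W)}{n\ln(1/\delta)}\ \le\ 1+Ck\epsilon^2\ln^4k+o(1).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, take $W\in\mathcal W$ with $D(W)>0$, and take $w$ from Lemma 11. By (2) we have $w\le1$. Also $w^{-2}\le Ck\epsilon^2\ln^4k/D(W)$.

If $w\ge\Delta$, apply Theorem 9. If $w<\Delta\le6\epsilon$, then duels alone need at most $Cn\epsilon^{-2}\ln(1/\delta)\le36Cnw^{-2}\ln(1/\delta)$ rounds. In both cases,
$$\limsup\frac{N_{\mathcal W}}{n\ln(1/\delta)}\le\frac{1+Ck\epsilon^2\ln^4k}{D(W)}.$$
Now let $D(W)$ approach $\mathsf C$. ∎

**Remark 4.** As $\beta\to0$, we have $L(r)=1+\beta a(r)+o(\beta)$. Here
$$a(r)=1-H_\kappa+H_{\kappa-r}$$
are the rank scores of Savage (1956), which sum to zero. A tier question therefore has $D(W)\sim8\epsilon^2J$, where $J=\sum_I|I|\,\bar a(I)^2$ and $\bar a(I)$ is the mean of $a$ on tier $I$. By Theorem 12, ratios of $J$ are the exact small-$\epsilon$ exchange rates between formats.

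| Question | $J$ | $J$ at $k=10$ | Answers at $k=10$ |
|---|---|---|---|
| Duel | $1/2$ | 0.50 | 2 |
| Winner | $1-1/k$ | 0.90 | 10 |
| Top-$m$ ranking | $m-H_k+H_{k-m}$ | 3.52 ($m=4$) | 5040 |
| Loser | $\frac k{k-1}(H_k-1)^2$ | 4.13 | 10 |
| Full ranking | $k-H_k$ | 7.07 | $10!$ |

In particular, the least preferred of ten items is worth more than an ordered list of the top four.

### 5.3 Other random utility models

Suppose instead that the user ranks items by $u_i$ plus i.i.d. noise with a known log-concave density, as in the probit model. Let $\Delta$ be the utility gap at which the pairwise winning probability equals $\frac12+\epsilon$. In Definition 2, let $P_s$ be the law of the answer when slot $s$ leads all other slots by $\Delta$.

**Theorem 14.** *In every such model and for every $\epsilon\in(0,\frac12)$,*
$$N_{\mathcal B(k,b)}=(1+o(1))\,\frac{n\ln(1/\delta)}{\mathsf C_\epsilon(\mathcal B(k,b))}.$$

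The proof is in Appendix B.5.

## 6 Conclusion and Future Directions

We have determined how the sample complexity of PAC battling bandits depends on slate size and answer length when the question may be chosen freely. We have also identified the quantity that measures the worth of a given question. Answer length alone is a poor guide: the winner and the loser of a slate take the same number of bits, but their values differ by a factor of order $\ln^2k$ for small $\epsilon$.

**Future Directions.** The advantage of asking for losers depends on the PL model being accurate at the bottom of a ranking, so its robustness to misspecification deserves study. It also remains to evaluate the capacity in Theorem 14 for other noise laws, to remove the logarithms in Theorem 13, and to find optimal questions for regret minimization and for learning the full ranking.

---

# Supplementary Material

Besides Hoeffding's inequality, we use four standard facts.

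- **Change of measure** (as in Kaufmann et al., 2016, Lemma 1). Run an algorithm on two instances, giving laws $\mathbb P$ and $\mathbb P'$. Sum the divergences $KL$ between the two answer laws over all rounds until it stops. The $\mathbb P$-expectation of this sum is at least $kl(\mathbb P(\mathcal E),\mathbb P'(\mathcal E))$, for every event $\mathcal E$ determined at stopping.
- **Donsker–Varadhan.** $KL(Q,P)\ge\mathbf E_Qf-\ln\mathbf E_Pe^f$.
- **Superadditivity.** If $P$ is a product measure, then $KL(Q,P)$ is at least the sum of the divergences of the marginals.
- **Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $1/\delta'$ with probability at most $\delta'$.

## A Appendix for Section 4

### A.1 Proof of Theorem 3

Let $\mathbb P_0$ correspond to the instance with all weights 1. Let $\mathbb P_i$ correspond to raising $\theta_i$ to $1+\beta$, which makes $i$ the only $\epsilon$-optimal item. Consider a PAC algorithm with stopping time $\tau$ and output $I$.

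In any round, the divergences from $\mathbb P_0$ to $\mathbb P_i$ sum over $i$ to $D(W)\le\mathsf C$, since items outside the slate contribute zero. Change of measure and joint convexity of $kl$ give
$$\mathsf C\,\mathbb E_0[\tau]\ge\sum_ikl\big(\mathbb P_0(I=i),\mathbb P_i(I=i)\big)\ge n\,kl(1/n,1-\delta)\ge(n-1)\ln\tfrac1\delta-n\,\mathrm{Ent}(1/n),$$
where $\mathrm{Ent}$ is the binary entropy. We have $n\,\mathrm{Ent}(1/n)\le\ln(en)$. We also have $n\,\mathrm{Ent}(1/n)\le n\ln2\le\frac n3\ln\frac1\delta$ and $n-1\ge n/2$. This proves the first claim.

For the second, choose $i$ with $\mathbb P_0(I=i)\le1/n$. In each round, the divergence from $\mathbb P_i$ to $\mathbb P_0$ is at most $KL(\mathrm{Exp}(1+\beta),\mathrm{Exp}(1))\le\beta^2/2$. Hence
$$\tfrac12\beta^2\,\mathbb E_i[\tau]\ge kl(7/8,1/n)\ge\tfrac78\ln n-\mathrm{Ent}(1/8)\ge\tfrac14\ln n.\qquad∎$$

### A.2 Proof of Lemma 4

Here $\beta\le1$. The term $k$ in $G$ is covered by (2). For the other terms, fix a question with at most $2^b$ answers, and let the clocks be i.i.d. $\mathrm{Exp}(1)$.

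Put $\lambda(T)=(1+\beta)e^{-\beta T}$ and $\phi(x)=x-1-\ln x$. For an answer $y$ and a slot $s$, let $Q_{y,s}$ be the law of $T_s$ given $Y=y$, and define
$$x_{y,s}=\mathbf E_{Q_{y,s}}[\lambda(T)]=\frac{P_s(y)}{P_0(y)},\qquad\mu_{y,s}=\mathbf E_{Q_{y,s}}[T],\qquad d_{y,s}=KL(Q_{y,s},\mathrm{Exp}(1)).$$
Since $\mathbf E[x_{Y,s}]=1$, we have $D(W)=\mathbf E\sum_s\phi(x_{Y,s})$.

**The budget.** Let $t_y=\ln(1/P_0(y))$. Given $Y=y$, the clocks have density at most $e^{t_y}$ with respect to their prior. Superadditivity gives
$$\sum_sd_{y,s}\le t_y.\tag{5}$$
The mean of $t_Y$ is the entropy of $Y$, so $\mathbf E[t_Y]\le b$. Also $Pr(t_Y>b+x)\le2^be^{-b-x}\le e^{-x}$, so $\mathbf E[t_Y^2]\le(b+1)^2+1\le5b^2$.

We now bound one term $\phi(x)$, dropping the subscripts. By Jensen's inequality, $e^{-\beta\mu}\le x\le1+\beta$.

**Case 1: $\mu\le4$.** Let $Z=(1-\lambda(T))/\beta$. It satisfies $-1\le Z\le T$ and has mean zero under $\mathrm{Exp}(1)$. Under that law,
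$$\mathbf E[Z^2e^{|Z|/2}]\le e^{1/2}+\mathbf E[T^2e^{T/2}]\le18.$$
Hence $\ln\mathbf E[e^{\rho Z}]\le9\rho^2$ for $|\rho|\le\frac12$. Let $z=\mathbf E_Q[Z]\in[-1,4]$. Donsker–Varadhan with $f=zZ/18$ gives $d\ge z^2/36$. Since $x=1-\beta z\ge e^{-4}$,
$$\phi(x)\le(x-1)^2/x\le36e^4\beta^2d.$$

**Case 2: $\mu>4$.** Donsker–Varadhan with $f=T/2$ gives $d\ge\mu/2-\ln2\ge\mu/4$. By convexity of $\phi$,
$$\phi(x)\le\max\{\phi(1+\beta),\phi(e^{-\beta\mu})\}\le\beta^2\mu\min\{\mu,1/\beta\}.$$

Combining the two cases with (5), we obtain $D(W)\le36e^4\beta^2b+\beta^2V$, where
$$V=\mathbf E\sum_{s:\,\mu_{Y,s}>4}\mu_{Y,s}\min\{\mu_{Y,s},1/\beta\},\qquad\text{and}\qquad\sum_{s:\,\mu_{y,s}>4}\mu_{y,s}\le4t_y .$$
This gives $V\le16\,\mathbf E[t_Y^2]\le80b^2$ and $V\le4b/\beta$.

For the remaining term, let $M=2\ln(2+k/b)$. Slots with $\mu\le M$ contribute at most $4Mb$ to $V$. For $\mu>M$ we have $\mu^2\le4(\mu-M/2)_+^2$. By conditional Jensen, such slots contribute at most
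$$4k\,\mathbf E[(T-M/2)_+^2]=8ke^{-M/2}\le8b.$$
Thus $V\le8b\ln(2+k/b)+8b$. Each of $b^2$, $b/\epsilon$ and $b\ln(2+k/b)$ is $\Omega(b)$, and $4\epsilon\le\beta\le6\epsilon$. The lemma follows. ∎

### A.3 Proof of Lemma 6

**The question is allowed.** By construction $j\le\min\{b,1/\epsilon\}$ and $2^j\le k'$. Hence $m\ge1$, $mj\le b$ and $m2^j\le k'$. While *Cull* runs, $|A|\ge\lceil3n'/4\rceil\ge k'$. We also have
$$mj^2\ge G(k',b,\epsilon)/8.\tag{6}$$
Indeed, if $k'<2b$, then $j=1$ and $m=\lfloor k'/2\rfloor\ge k'/4$. If $k'\ge2b$, then $k'/2^j\ge b$, so
$$mj^2\ge\frac{bj}2\ge\frac b4\min\{b,\log_2(k'/b),1/\epsilon\}.$$
Now use $\ln(2+x)\le2\log_2x$ for $x\ge2$.

**Number of rounds.** Consider the sum of $z_i$ over all $n'$ items, with the scores of removed items frozen. In every round it increases by exactly
$$m\Big(\ln\frac1{1-\gamma}-\gamma\Big)\ge m\gamma^2/2.$$
Since $\gamma\le\frac18$, no score ever exceeds $2\ln(1/\delta')$. So there are at most $4n'\ln(1/\delta')/(m\gamma^2)$ rounds, and (6) gives the stated bound.

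**Correctness.** Let $i^*$ be a best item of the input set, and scale its weight to 1. Call an item *far* if its weight is below $e^{-\xi}$, and hence at most $1-\frac34\xi$. Put $q=\lceil n'/4\rceil$. If more than $q$ items are not far, then one of them survives and we are done.

Otherwise, at most $q-1$ items besides $i^*$ are not far. While *Cull* runs and $i^*\in A$, there are at least $n'-q\ge3(q-1)$ other items in $A$. Condition on the past and on $i^*$ being shown. The fraction $\varphi$ of far items among the other members of its block then has mean at least $\frac23$.

Fix these other members. Let $\bar\theta\le1-\frac34\xi\varphi$ be their mean weight, and let $T$ be the clock of $i^*$. The map $\theta\mapsto\ln(1-e^{-\theta T})$ is concave. So the probability that $i^*$ is last in its block is
$$\mathbf E\prod_i(1-e^{-\theta_iT})\le\mathbf E\big[(1-e^{-\bar\theta T})^{2^j-1}\big]=2^{-j}\prod_{l=2}^{2^j}\Big(1+\frac{1/\bar\theta-1}{l}\Big)^{-1},$$
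where the equality is Lemma 1(b). We have $1/\bar\theta-1\ge\frac34\xi\varphi$, $H_{2^j}-1\ge j/2$ and $\xi j\le1$. The right side is therefore at most
$$\frac{2^{-j}}{1+\frac38\xi j\varphi}\le2^{-j}\Big(1-\frac3{16}\xi j\varphi\Big).$$
Averaging over the block, $i^*$ is named with probability $p\le2^{-j}(1-\gamma)$. Hence $e^{z_{i^*}}$ is multiplied in expectation by
$$e^{-\gamma2^{-j}}\Big(1+\frac{p\gamma}{1-\gamma}\Big)\le1.$$
By Ville's inequality, $i^*$ is removed with probability at most $\delta'$. ∎

### A.4 Proof of Theorem 7

**Step 1 of the algorithm.** By Lemma 6, with probability at least $1-\delta/2$, the calls to *Cull* lose at most $\sum_\ell\epsilon/\ell^2<2\epsilon$ in utility.

Write $G(x)=G(x,b,\epsilon)$. In every call $k'\ge\frac34\min\{k,b\}$. We claim that
$$G(k')\ge\tfrac12\sqrt{k'/k}\;G(k).$$
We check the four terms of $G(k')$. The terms $b^2$ and $b/\epsilon$ do not depend on $k'$. The logarithmic term is handled by the fact that $\ln(2+x)/\sqrt x$ is decreasing on $(0,\infty)$. That fact also gives $G(k)\le\ln3\cdot\sqrt{k\min\{k,b\}}\le2\sqrt{kk'}$, which handles the term $k'$.

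In call $\ell$ we have $n'\le(3/4)^{\ell-1}n$ and $k'/k\ge\frac34n'/n$. Therefore
$$\frac{n'}{G(k')}\le C\,(3/4)^{\ell/2}\,\frac n{G(k)}.$$
By Lemma 6, the total number of rounds in step 1 is always at most
$$\frac{Cn\ln(1/\delta)}{\epsilon^2G(k)}\sum_{\ell\ge1}\ell^5(3/4)^{\ell/2}=O\Big(\frac{n\ln(1/\delta)}{\epsilon^2G(k)}\Big).$$

**Steps 3–5.** Let $n'=|A|\ge2$. At most $2n'^2$ estimates are formed. By Hoeffding's inequality, all of them are accurate to within $\alpha$, except with probability $\delta/(2n'^2)$. Assume that they are.

The best item of any set $B$ then has $\min_j\hat p_{ij}\ge\frac12-\alpha$. So it beats the output of *Tournament*$(B)$ with probability at most $\frac12+2\alpha$. The best item of $A$ either lies in $B_2$, or beats $r\in B_2$ with probability at most $\frac12+4\alpha$. By (1), these steps lose at most $36\alpha=2\epsilon$ in utility. The total loss is below $4\epsilon<\Delta$ with probability at least $1-\delta$, which proves correctness.

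Steps 3 and 4 each involve at most $n'$ pairs, and so take at most $t$ rounds each. Step 5 takes at most $t\lceil|B_2|^2/n'\rceil$ rounds. When the estimates are accurate, every $i\in B_2\setminus\{r\}$ has $p_{ir}>\frac12+2\alpha$, and so is strictly better than all of $B_1$. The number $X$ of items of $A$ that are strictly better than all of $B_1$ satisfies
$$Pr(X\ge x)\le(1-x/n')^{\sqrt{n'}}\le e^{-x/\sqrt{n'}}\qquad(x=0,\dots,n').$$
Hence $\mathbf E|B_2|^2\le\mathbf E(1+X)^2+\delta/2=O(n')$. These steps therefore take $O(t)=O(\epsilon^{-2}\ln(n/\delta))$ rounds in expectation. Since $G(k)\le n$, this is within the claimed bound. ∎

## B Appendix for Section 5

### B.1 Proof of Theorem 8

Let $W$ report the unordered set of slots whose ranks lie in $I=(r_1,r_2]$. Put $x_i=1-r_i/k$ and $\mu=x_1-x_2$. Let $\mu+g(\beta)$ be the probability that a slot of weight $1+\beta$, facing opponents of weight 1, has its rank $R$ in $I$. The ratio $P_s(y)/P_0(y)$ depends only on whether $s\in y$. Therefore
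$$D(W)=k\cdot kl(\mu,\mu+g(\beta)).$$

For $x=1-r/k\ge\frac18$ and $\beta\le1$,
$$Pr(R>r)=x\prod_{j=k-r+1}^k\frac j{j+\beta}=x^{1+\beta}+O(\beta/k).$$
So $g(\beta)=\beta\,[f(x_1,\beta)-f(x_2,\beta)+O(1/k)]$, where $f$ is the smooth function
$$f(x,\beta)=\frac{x^{1+\beta}-x}\beta=x\ln x+\frac\beta2x\ln^2x+O(\beta^2).$$

We have $f(\frac12,0)=f(\frac14,0)$ and $\partial_xf(\frac14,0)\ne0$. For small $\beta$, the implicit function theorem gives $x^*=\frac14+O(\beta)$ with $f(\frac12,2\beta)=f(x^*,2\beta)$. Choose $x_1$ and $x_2$ by rounding $\frac12$ and $x^*$ to multiples of $1/k$. Since $1/k\le\epsilon^2$,
$$g(2\beta)=O(\beta/k),\qquad g(\beta)=\tfrac14\beta^2\ln^22+O(\beta^3).$$

Let $\mathcal W$ consist of $W$ and the duel. Then $\mathsf C_\epsilon(\mathcal W)\ge ck\beta^4$. At the accuracy $\epsilon'>\epsilon$ that corresponds to $2\beta$, we have $\mathsf C_{\epsilon'}(\mathcal W)=O(\beta^2)$. Every $(\epsilon,\delta)$-PAC algorithm is also $(\epsilon',\delta)$-PAC. Theorem 3 thus gives $N_{\mathcal W}\ge cn\beta^{-2}\ln(1/\delta)$, and the claim follows. ∎

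### B.2 Proof of Theorem 9

**Parameters.** Write $D=D(W)$, and fix $0<\eta<\min\{1,D/(2k)\}$. Given an item's clock $T$, its opponents precede it independently with probabilities $1-e^{-v_jT}$. So $F$ extends continuously to the compact cube $[0,1]^{\kappa-1}$. By safety and uniform continuity, there is $0<\xi\le\min\{\Delta/2,\frac13\}$ such that
$$F(v)\le1+\eta\qquad\text{whenever }e^{-w}\le v_j\le e^{-(\Delta-\xi)}\text{ for all }j.\tag{7}$$
Set $\zeta=\eta\xi^2$ and $\alpha=\eta\zeta/(4k\bar\Lambda)$. None of these parameters depends on $n$ or $\delta$. Take $n$ large enough that $\zeta n\ge k$.

Call item $i$ *near* if $u_1-u_i<\Delta-\xi$, and *remote* if $u_1-u_i>w$.

**Correctness.** We first show that after step 1, with probability at least $1-3\delta'$, the set $A$ contains item 1 and at most $\alpha n$ remote items. This is trivial if $w=\infty$.

Otherwise, with probability at least $1-\delta'$ we have $u_1-u_r\le w/4$. By (1), every remote item $i$ then has $p_{ir}<\frac12-\frac w8$, while $p_{1r}\ge\frac12$. By Hoeffding's inequality, each of these items is misclassified with probability at most $\alpha\delta'$. Markov's inequality bounds the number of remote items that are kept, which proves the claim. Condition on this outcome of step 1.

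*Case 1: more than $\alpha n$ items are near.* Step 3 adds a near item with probability at least $1-\delta'$.

*Case 2: at most $\alpha n$ items are near.* Consider a round of step 2, and condition on the past and on item 1 being shown. The probability that some opponent is near or remote is at most
$$\frac{2k\alpha n}{\zeta n-1}\le\frac\eta{\bar\Lambda}.$$
By (7) and $F\le\bar\Lambda$, the expected evidence factor of item 1 is at most $1+2\eta\le e^{2\eta}$. So $e^{z_1}$ is a supermartingale. By Ville's inequality, item 1 survives with probability at least $1-\delta'$.

In either case $A$ now contains a near item. Step 4 loses at most $\xi$ more, except with probability $\delta'$. The output is therefore $\epsilon$-optimal with probability at least $1-5\delta'=1-\delta$.

**Sample complexity.** Step 1 takes at most $(C+o(1))\,nw^{-2}\ln(1/\delta)$ rounds, with $C$ absolute.

In each round of step 2, the answer has conditional law $P_0$ by Lemma 1(a). So the sum of all scores, with those of removed items frozen, has bounded increments with conditional mean $D-2\kappa\eta$. This sum never exceeds $n(\ln(1/\delta')+\ln\bar\Lambda)$. Optional stopping at bounded times, followed by monotone convergence, bounds the expected length of step 2 by
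$$\frac{n\,(\ln(1/\delta')+\ln\bar\Lambda)}{D-2k\eta}.$$

By (3), step 4 starts with at most $\zeta n+o(n)$ items. It therefore takes at most $(C\eta+o(1))\,n\ln(1/\delta)$ rounds. Adding the three bounds gives
$$\limsup\frac{N_{\mathcal W}}{n\ln(1/\delta)}\le\frac1{D-2k\eta}+\frac C{w^2}+C\eta.$$
Let $\eta\to0$. ∎

### B.3 Proof of Lemma 10

**Tier questions.** When $\sigma$ is uniform, the rank of a slot given the answer is uniform on its tier. By Lemma 1(b), $1/\Lambda_{Y,s}$ is the mean of $L$ on that tier. Since $L$ is decreasing, $h$ is nondecreasing.

**Optimal $b$-bit questions.** For each size $\kappa\le k$, the kernels with $\lfloor2^b\rfloor$ answers form a compact set. The function $D$ is continuous on this set, because $P_s/P_0$ is bounded above and away from zero. So a maximizer exists. Let $W$ be any maximizer, and let $\Lambda$ be its table of ratios.

We first show that $W$ is a likelihood-ratio quantizer, in the sense of Tsitsiklis (1993). For the answers $y$ that $W$ uses, define
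$$g(y,\sigma)=\sum_s\big[1+\ln\Lambda_{y,s}-L(R_s)\Lambda_{y,s}\big].$$
Let $W'$ be any kernel of the same size into these answers, with answer laws $P_0',P_s'$. The inequality $p(1+\ln x)-qx\le p\ln(p/q)$ gives
$$\frac1{\kappa!}\sum_{\sigma,y}W'(y\mid\sigma)\,g(y,\sigma)=\sum_{s,y}\big[P_0'(y)(1+\ln\Lambda_{y,s})-P_s'(y)\Lambda_{y,s}\big]\le D(W')\le D(W).$$
Equality holds throughout for $W'=W$. Hence, for every $\sigma$, the law $W(\cdot\mid\sigma)$ is supported on maximizers of $g(\cdot,\sigma)$.

Now fix $r<\kappa$, and let $\sigma'$ be $\sigma$ with ranks $r$ and $r+1$ exchanged. For every answer $y$,
$$g(y,\sigma)-g(y,\sigma')=\big(L(r)-L(r+1)\big)\big(\Lambda_{y,\sigma(r+1)}-\Lambda_{y,\sigma(r)}\big).$$
Take $y$ in the support of $W(\cdot\mid\sigma)$ and $y'$ in the support of $W(\cdot\mid\sigma')$. Their optimality gives
$$g(y,\sigma)-g(y,\sigma')\ge g(y',\sigma)-g(y',\sigma').$$
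Dividing by $L(r)-L(r+1)>0$ and rearranging, we obtain
$$\Lambda_{y,\sigma(r)}+\Lambda_{y',\sigma'(r)}\le\Lambda_{y,\sigma(r+1)}+\Lambda_{y',\sigma'(r+1)}.$$
Average over a uniform $\sigma$, over $y\sim W(\cdot\mid\sigma)$ and over $y'\sim W(\cdot\mid\sigma')$. Since $\sigma'$ is also uniform, this gives $2h(r)\le2h(r+1)$. ∎

### B.4 Proof of Lemma 11

By (2) we have $w\ln^2k\le c_0$, and we may take $c_0$ as small as we like. The constants in $O(\cdot)$ below do not depend on $c_0$.

Consider a target item of weight 1, with rank $R$, whose opponents have weights $v$. Write $q_v(r)=\kappa\,Pr(R=r)$. Let $\langle\cdot\rangle$ denote the average over $r\in[\kappa]$. The scores $a(r)$ of Remark 4 satisfy
$$\langle a\rangle=0,\qquad |a(r)|=O(\ln k),\qquad a(r+1)-a(r)=-\frac1{\kappa-r}.$$

**Claim.** *Let $v_0\in[e^{-w},1]$ and $v\in[e^{-w},v_0]^{\kappa-1}$. Let $\bar y$ be the mean of the numbers $y_j=v_0-v_j\ge0$. Then for every $r$,*
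$$q_v(r)-q_{v_0\mathbf 1}(r)=\bar y\,\big(a(r)+O(w\ln^2k)\big).\tag{8}$$

*Proof of the claim.* A ranking $\pi$ of the items has probability proportional to $1/\prod_pZ_p$, where $Z_p$ is the total weight in ranks $p,\dots,\kappa$. We have $Z_p\ge(\kappa-p+1)e^{-w}$. Exchanging two opponents changes each $Z_p$ by at most $w$, and so changes the probability of $\pi$ by a factor $1+O(w\ln k)$.

Given $R=r$, the opponent in any rank $p\neq r$ is therefore uniform up to such a factor. Since the $y_j$ are nonnegative,
$$\mathbf E[y_{\pi(p)}\mid R=r]=\bar y\,(1+O(w\ln k)).\tag{9}$$

For $r<\kappa$, exchanging the target with the item just behind it is a bijection from $\{R=r\}$ to $\{R=r+1\}$. It changes only $Z_{r+1}$. With $Z=Z_{r+2}$ and $Z_{\kappa+1}=0$, this gives
$$\rho_v(r):=\frac{q_v(r+1)}{q_v(r)}=\mathbf E\Big[\frac{Z+v_{\pi(r+1)}}{Z+1}\,\Big|\,R=r\Big]=1-\mathbf E\Big[\frac{1-v_0+y_{\pi(r+1)}}{Z+1}\,\Big|\,R=r\Big].$$

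Put $d=\kappa-r$ and $Z^0=(d-1)v_0$. Both $Z+1$ and $Z^0+1$ equal $d(1+O(w))$, and $Z^0-Z=\sum_{p\ge r+2}y_{\pi(p)}$. By (9) and $1-v_0\le w$,
$$\rho_{v_0\mathbf 1}(r)-\rho_v(r)=\mathbf E\Big[\frac{y_{\pi(r+1)}}{Z+1}+\frac{(1-v_0)(Z^0-Z)}{(Z+1)(Z^0+1)}\,\Big|\,R=r\Big]=\frac{\bar y}d\,(1+O(w\ln k)).$$
Both ratios are $1+O(w)$, so the same estimate holds for the difference of their logarithms. Summing over ranks, we find a constant $K>0$, independent of $r$, such that
$$Kq_v(r)=q_{v_0\mathbf 1}(r)\exp\big(\bar y\,(a(r)+O(w\ln^2k))\big).$$

By Lemma 1(b), $q_{v_0\mathbf 1}(r)=1+O(w\ln k)$. Also $\bar y\le w$. Expanding the exponential therefore gives
$$Kq_v(r)=q_{v_0\mathbf 1}(r)+\bar y\,\big(a(r)+O(w\ln^2k)\big).$$
Averaging over $r$ yields $K=1+O(\bar yw\ln^2k)$, and (8) follows. ∎

We now prove the lemma. Put $x=1-e^{-\Delta}\le\beta$. Apply (8) with $v_0=1$ and $v=e^{-\Delta}\mathbf 1$ to get
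$$L-1=x\,\big(a+O(w\ln^2k)\big).$$
Apply it again with $v_0=e^{-\Delta}$ and any $v\in[e^{-w},e^{-\Delta}]^{\kappa-1}$. Together, the two estimates give
$$q_v-L=\frac{\bar y}x(L-1)+O(\bar yw\ln^2k).\tag{10}$$

Define $\chi\ge0$ by
$$\chi^2=\langle h\rangle-1=\frac1\kappa\sum_s\mathbf E_0[\Lambda_{Y,s}-1].$$
We need three facts about $\chi$.

- Since $\Lambda-1\ge\ln\Lambda$, we have $\chi^2\ge D(W)/k$.
- By (4), $\langle(L-1)(h-1)\rangle=-\chi^2$.
- Since $\mathbf E_0[1/\Lambda_{Y,s}]=1$, we have $\mathbf E_0[(\Lambda_{Y,s}-1)^2/\Lambda_{Y,s}]=\mathbf E_0[\Lambda_{Y,s}-1]$. Also $\beta\le2w$, so $\bar\Lambda\le k^\beta\le4$. Cauchy–Schwarz then gives
$$\langle|h-1|\rangle\le\frac1\kappa\sum_s\mathbf E_0|\Lambda_{Y,s}-1|\le\chi\sqrt{\bar\Lambda}\le2\chi.$$

By (4), (10) and $\langle q_v-L\rangle=0$,
$$F(v)-1=\langle(q_v-L)(h-1)\rangle\le\bar y\,\chi\Big(-\frac\chi\beta+Cw\ln^2k\Big).$$
Finally, $w\ln^2k\le c_0\chi/\beta$. So $F(v)\le1$ once $c_0\le1/C$. ∎

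### B.5 Proof of Theorem 14

Let $f$ be the noise density, and let $\Psi$ be the distribution function of the difference of two noise variables. That difference has a symmetric log-concave density. So $\Psi$ is concave on $[0,\infty)$, and strictly increasing there until it reaches 1. As before, item $i$ is $\epsilon$-optimal exactly when $u_1-u_i<\Delta$. We check each ingredient of Theorem 12, reading weights as $e^{u_i}$.

**Lemma 1.** Parts (a) and (c) hold for all i.i.d. noise. Define $L(r)=\kappa\,Pr(R=r)$ for a slot that leads all the others by $\Delta$. The other slots are exchangeable, so $Pr(\sigma)=L(R_s)/\kappa!$.

Log-concavity gives $f(x-\Delta)f(y)\ge f(y-\Delta)f(x)$ for $x>y$. Exchanging the utility values in ranks $r$ and $r+1$ then shows that $L(r)\ge L(r+1)$. By Jensen's inequality, $L(\kappa)\ge\kappa(1-\Psi(\Delta))^{\kappa-1}>0$.

**Lower bound.** The proof of the first claim of Theorem 3 is unchanged.

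**Monotonicity.** Take a maximizer $W$, and average it over rankings that share the same vector $(L(R_s))_s$. This changes neither $P_0$ nor any $P_s$, so the result is still a maximizer. If $L(r)>L(r+1)$, the argument of Appendix B.3 gives $h(r)\le h(r+1)$. If $L(r)=L(r+1)$, then $W(\cdot\mid\sigma)=W(\cdot\mid\sigma')$, which gives $h(r)=h(r+1)$. So $h$ is nondecreasing.

**Duel-Select.** By concavity, $\Psi(\xi)\ge\frac12+c_f\xi$ on $[0,1]$, where $c_f=\Psi(1)-\frac12>0$. In *Cull* with $m=j=1$, take $\gamma=c_f\xi$. In the nontrivial case of Appendix A.3, the best item's opponent is far with probability at least $\frac23$. So the best item loses with probability at most $(1-\gamma)/2$, which is all that the proof requires. The guarantee of *Duel-Select* follows, with a constant that depends on $f$.

**Upper bound.** We use *Test-and-Battle* with $w=\infty$. By monotonicity, the left side of (7) is at most $F(e^{-(\Delta-\xi)}\mathbf 1)$. This tends to 1 as $\xi\to0$, because translation of a density is continuous in $L^1$. The rest of Appendix B.2 is unchanged. The constant that depends on $f$ multiplies only $\eta$, which tends to zero. ∎
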